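# The Price of Large Weights in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with a small weight norm can always be replaced by a narrow one. We study the opposite direction on arbitrary data: if a narrow network with unrestricted weights fits a bounded target, how large a norm does that target need? We show that the answer is governed by the radius $\tau$ of the perturbations that the fit tolerates, and that in the worst case it is $\exp(\tilde\Theta(1/\tau^2))$. For the lower bound, we give a target that $O(d)$ ReLUs compute exactly, but on which no two-layer ReLU network of norm $2^{o(d)}$ does noticeably better than the zero function. Hence the extra depth in the weight-reduction theorem of Vardi and Shamir cannot be eliminated. The upper bound holds for every data set in the unit ball, all continuous activations and weights of any size. When the data is the whole ball, we remove the need for a radius, and width and norm become equivalent for uniform approximation up to a quasi-polynomial.

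## 1 Introduction

The complexity of a neural network can be measured by how many units it has or by how large its weights are. Approximation theory mostly counts units, while weight decay and margin bounds control norms. For two-layer networks, one direction of the comparison is classical. A network of small norm is a rescaled expectation of one random unit, so sampling produces a narrow network [2].

The other direction is harder, because a narrow network may produce a bounded output through cancellations between enormous terms. Vardi and Shamir [20] asked whether bounded targets ever need such weights. They showed that polynomial weights suffice if the depth may grow from $k$ to $3k+3$. This leaves open what happens when the depth is fixed, already for $k=2$. The question matters for at least two reasons.

a. *Regularization.* Bounding the norm of a very wide network is often treated as a convex substitute for bounding its width. The substitute is faithful only if narrow networks can be imitated with small norm.

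b. *Lower bounds.* Several depth separations assume a bound on the weights of the shallow network. One would like to know when this assumption is harmless.

The parameter that decides the question is robustness. Suppose that the data lies in the unit ball of $\mathbb R^d$, and that the narrow network fits the target at all points within distance $\tau$ of the data. We make three contributions.

i) We show that large weights can be exponentially powerful at depth two. Some targets have exact networks with $O(1/\tau^2)$ ReLUs and need norm $2^{\Omega(1/\tau^2)}$, which is $2^{\Omega(d)}$ when $\tau\asymp d^{-1/2}$ (Theorem 1).

ii) We show that nothing substantially worse can happen. On any data set, an $L$-Lipschitz target fitted with width $N$ can be fitted, with additional error $\varepsilon$, by a ReLU network of norm $(NdL/\tau\varepsilon)^{O(\log^2 d/\tau^2)}$ (Theorem 2). *The bound does not depend on the original weights or activations, and it assumes no input distribution.*

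iii) On the whole ball, we prove the bound $(NdL/\varepsilon)^{O(\log^2 d)}$ with no robustness assumption (Theorem 3).

### 1.1 Related Work

We discuss work on norms, on weight reduction and on lower bounds, and then list the techniques that we borrow.

**Norms and width.** Barron [2] bounded the width needed for a target by a Fourier norm, and Klusowski and Barron [13] gave a version for ReLUs in the uniform norm. Parkinson et al. [17] use this direction to convert width lower bounds into norm lower bounds. The inverse approximation theorem of E, Ma and Wu [8] assumes that the approximating networks already have bounded norm. Here only their width is bounded.

**Weight reduction.** The closest earlier result is the depth-increasing simulation of [20]. For threshold circuits, Goldmann, Håstad and Razborov [10] showed that one extra layer removes large weights, and that large weights help at depth two. Sherstov [19] constructed halfspaces of discrepancy $2^{-\Omega(n)}$. Our lower bound follows their discrepancy approach. Those functions are the sign of a sum that may be exponentially large, whereas our output layer is linear, so the sum itself must equal the label.

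**Depth separation.** The lower bounds of Daniely [6], of Safran, Reichman and Valiant [18], and of Bortolotto, Ganacim and Oliveira [4] restrict the weights. Bounds without this restriction are known for particular targets and distributions [9, 21]. We compare width and norm for all targets at once.

**Techniques.** That sums of ridge polynomials have a small space of translates is the basis of the partial derivative method [16]. We also use finite differences of ridge functions [7], polynomial kernels on the sphere [15], the Segal–Bargmann transform [1], a case of Carlen's inequality [5], and skeleton decompositions [11].

## 2 Width and Norm of Two-Layer Networks

Throughout, $d\ge2$, $\log$ is in base two, and $c,C$ are positive absolute constants. We write $|x|$ for the Euclidean norm, $B_\rho$ for the closed ball of radius $\rho$ around the origin, $B=B_1$, and $S_\rho=S+B_\rho$.

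A *network of width $N$* is a function
$$F(x)=\sum_{i=1}^N g_i(\theta_i\cdot x),$$
where the $\theta_i$ are unit vectors and the $g_i:\mathbb R\to\mathbb R$ are continuous. This covers any weights, any biases and any continuous activation. A *ReLU network* and its *norm* are
$$H(x)=\sum_j a_j[w_j\cdot x+b_j]_+,\qquad \|H\|=\sum_j|a_j|\,(|w_j|+|b_j|).$$
This is the path norm. It equals half the smallest sum of squared parameters that rescaling the units can achieve.

**Assumption 1 (Robust fit).** The set $S$ is compact and nonempty, $\tau>0$, and $S_\tau\subseteq B$. The target $f:S_\tau\to[-1,1]$ is $L$-Lipschitz, with $L\ge1$. Some network $F$ of width $N$ satisfies $|F-f|\le\varepsilon_0\le1$ on $S_\tau$.

The set $S$ may be finite, disconnected or exponentially large. We first show that a robust fit does not give a polynomial norm.

**Theorem 1 (Large weights are necessary).** *Let $\tau>0$ be sufficiently small, $n=\lfloor 1/(512\tau^2)\rfloor$ and $d\ge2n$. There are a finite set $S$ and a ReLU network $f$ with $4n+1$ units that is $\pm1$-valued and $(1/\tau)$-Lipschitz on $S_\tau\subseteq B$, such that every ReLU network $H$ satisfies*
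$$\mathbb E\,(H(x)-f(x))^2\ \ge\ 1-2^{-c/\tau^2}\,\|H\|\tag{1}$$
*for $x$ uniform on $S$. If $d=2n$ and $a=1/(16\sqrt d)$, then $f$ is $\pm1$-valued on $S+[-a,a]^d$, and (1) also holds for $x$ uniform on that set.*

All proofs are in Appendix A. The target in Theorem 1 is almost uncorrelated with every halfspace. Thus (1) also holds for sigmoid or threshold networks with arbitrary inner weights, with $\sum_j|a_j|$ in place of $\|H\|$.

**Can weights be reduced without adding depth?** No. Theorem 3.1 of [20] applies to bounded targets under densities whose support and one-coordinate conditional densities are polynomially bounded. The second distribution in Theorem 1 is supported in $B$, and its conditional densities are at most $8\sqrt d$. Under this distribution, $2d+1$ ReLUs have zero error, while every depth-two ReLU network with polynomial width and weights has squared error at least $1-2^{-\Omega(d)}$. In particular, an exponential width lower bound for networks with subexponential weights can hold for a target that has an exact network of linear width.

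## 3 Small Norms from Robust Fits

The dependence on $\tau$ in Theorem 1 is the worst possible, up to logarithmic factors in the exponent.

**Theorem 2 (Norm of a robustly fitted target).** *Under Assumption 1, for every $0<\varepsilon\le1/2$ there is a ReLU network $H$ with $|H-f|\le\varepsilon_0+\varepsilon$ on $S$ whose norm and width are at most*
$$\Big(\frac{NdL}{\tau\varepsilon}\Big)^{C\log^2 d/\tau^2}.$$

Suppose that $N$, $L$ and $1/\varepsilon$ are polynomial in $d$. Then Theorems 1 and 2 say that **a quasi-polynomial norm is guaranteed exactly when $1/\tau$ is polylogarithmic in $d$.** The theorem applies to any input distribution, by taking $S$ to be a set of high probability on which the fit is robust.

**Why does the dimension enter only through logarithms?** Gaussian noise stays inside $B_\tau$ only if its standard deviation per coordinate is at most about $\tau/\sqrt d$. Smoothing at that scale is too weak. The main step shows that a narrow network also tolerates noise of standard deviation $\tau/\mathrm{polylog}$, although such noise typically leaves the region where the network is known to be bounded.

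The reason is that the kernel $F((x+x')/2)$ is essentially of low rank, and a low-rank kernel cannot be large only on its diagonal. So the values of $F$ under noise are controlled by its values under the average of two independent copies of the noise. After $\log d$ rounds of averaging, the noise is inside $B_\tau$.

A second doubling argument shows that a function of low rank correlates with a Gaussian wave packet. Together, the two facts imply that every measure that correlates with a slightly smoothed copy of $F$ has a large Fourier coefficient. Duality then gives the norm bound.

### 3.1 Robust classifiers

Normalizing the output weights of a threshold network turns it into a distribution over linear classifiers whose majority vote gives the same labels. Cotta et al. [22, Theorem 1] use this step to prove that such votes are universal. The bias of the resulting vote depends on the weights. For robust classifiers, we can bound it in terms of the width.

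**Corollary 1 (Bias of a random linear classifier).** *Let $S=S^+\cup S^-$ with $S^\pm$ compact and $S_\tau\subseteq B$. Suppose that a network of width $N$ takes values in $[1,\Gamma]$ on $S^+_\tau$ and in $[-\Gamma,-1]$ on $S^-_\tau$. Then there is a distribution over affine threshold classifiers that labels each point of $S$ correctly with probability at least*
$$\frac12+\Big(\frac{Nd\Gamma}{\tau}\Big)^{-C\log^2d/\tau^2}.$$

The proof of Theorem 1 shows that the bias can be as small as $2^{-\Omega(1/\tau^2)}$, even when $\Gamma=1$.

### 3.2 Uniform approximation on the ball

Suppose now that $F$ approximates $f$ on $B$, and nothing is known outside $B$. Shrinking the ball leaves only a radius $\tau\approx\varepsilon/L$, for which Theorem 2 is exponential in $L/\varepsilon$. The geometry of the ball lets us avoid this loss.

**Theorem 3 (Width controls norm on the ball).** *Let $f:B\to[-1,1]$ be $L$-Lipschitz, with $L\ge1$. Suppose that a network of width $N$ is within $\varepsilon_0\le1$ of $f$ on $B$. Then for every $0<\varepsilon\le1/2$ there is a ReLU network $H$ with $|H-f|\le\varepsilon_0+\varepsilon$ on $B$ whose norm and width are at most $(NdL/\varepsilon)^{C\log^2d}$.*

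**When is a restriction on the weights harmless?** For uniform approximation on the ball, it costs at most a factor $O(\log^2 d)$ in the exponent of a lower bound. If error $2\varepsilon$ requires ReLU norm $\Lambda$, then error $\varepsilon$ requires width at least $\varepsilon\Lambda^{c/\log^2d}/(dL)$, for all weights and all continuous activations. By Theorem 1, no such statement holds on general domains.

## 4 Conclusions

The norm needed to imitate a narrow two-layer network on arbitrary data is $\exp(\tilde\Theta(1/\tau^2))$ in the worst case, where $\tau$ is the robustness radius. Large weights are therefore indispensable at depth two in general, while they save at most a quasi-polynomial amount for constant $\tau$ or on the whole ball. We have not determined the logarithmic factors in the exponent. In particular, our results do not decide whether Theorem 3 holds with a polynomial bound. We also do not know whether it extends to the cube.

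## A Proofs

### A.1 Proof of Theorem 1

**The weights.** Let $W=\lfloor2^{n/50}\rfloor$ and $m(t)=\max(|\cos\frac t2|,|\sin\frac t2|)=\sqrt{(1+|\cos t|)/2}$. For $w\in\{1,\dots,W\}^n$, put
$$I(w)=\frac1{2\pi}\int_0^{2\pi}2|\sin t|\prod_{i=1}^n m(w_it)\,dt .$$
Draw $w$ uniformly. If $|\sin t|\ge2/W$, a geometric sum gives $|\mathbb E\cos 2w_it|\le1/(W|\sin t|)\le1/2$. Then $\mathbb E|\cos w_it|\le\sqrt3/2$, and by concavity $\mathbb E\,m(w_it)\le0.966<2^{-1/25}$. The remaining $t$ form at most a $2/W$ fraction of the circle, and there the integrand is at most $4/W$. Hence
$$\mathbb E\,I(w)\le2\cdot2^{-n/25}+8/W^2\le10/W^2 .$$
Fix $w$ with $I(w)\le10/W^2$.

Choose $w_0$ so that $w_0+1$ is a most frequent value of $w\cdot z$ on $\{0,1\}^n$. The set $Y=\{z\in\{0,1\}^n:w\cdot z-w_0=\pm1\}$ has at least $2^n/(nW+1)$ elements. Define $\nu(z)=(w\cdot z-w_0)/|Y|$ on $Y$, and $\nu=0$ elsewhere. For every $b\in\{0,1\}^n$,
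$$|Y|\sum_z\nu(z)(-1)^{b\cdot z}=\frac1{2\pi}\int_0^{2\pi}e^{-iw_0t}(e^{-it}-e^{it})\prod_{j=1}^n\big(1+(-1)^{b_j}e^{iw_jt}\big)\,dt .$$
The right side has modulus at most $2^nI(w)$, so
$$\Big|\sum_z\nu(z)(-1)^{b\cdot z}\Big|\le\eta:=20n/W.\tag{2}$$

**The network.** Let
$$\chi(t)=4\big([t-\tfrac14]_+-[t-\tfrac12]_+-[t-\tfrac32]_++[t-\tfrac74]_+\big).$$
This function is $1$ on $[\frac12,\frac32]$ and $0$ outside $(\frac14,\frac74)$. Put $f_0(u,v)=\sum_iw_i\chi(u_i+v_i)-w_0$, which uses $4n+1$ units. Within $\ell_\infty$ distance $1/8$ of a Boolean point $(u,v)$, it is constant and equal to $w\cdot(u\oplus v)-w_0$.

Let $S^0=\{(u,v)\in\{0,1\}^{2n}:u\oplus v\in Y\}$. Obtain $S$ and $f$ from $S^0$ and $f_0$ by shrinking space by the factor $2\sqrt{2n}$ and appending $d-2n$ coordinates, which are zero on $S$ and ignored by $f$. Since $\tau\le1/(16\sqrt{2n})$, the function $f$ is constant and equal to $\pm1$ on each ball of $S_\tau\subseteq B$. The same holds on each cube of $S+[-a,a]^d\subseteq B$ when $d=2n$. Distinct balls are at distance at least $3/(8\sqrt{2n})\ge2\tau$, which gives the Lipschitz bound.

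**Correlation with halfspaces.** Under the uniform distribution on $S^0$,
$$\mathbb E[f_0\,g]=\sum_{u,v}A_{uv}\,g(u,v),\qquad A_{uv}=2^{-n}\nu(u\oplus v).$$
The characters of $\{0,1\}^n$ diagonalize $A$, so (2) gives $\|A\|_{\rm op}\le\eta2^{-n}$. The sum of $A$ over a rectangle $U\times V$ is therefore at most $\eta2^{-n}\sqrt{|U||V|}$ in modulus. By Cauchy–Schwarz, its sum over a family of rectangles with disjoint row sets and disjoint column sets is at most $\eta$ in modulus.

On Boolean points, any halfspace has the form $\{\alpha(u)>\beta(v)\}$. Replace the values of $\alpha$ and $\beta$ by their ranks among all these values, written with $n+1$ bits. Split the halfspace according to the first bit at which the two ranks differ, and then according to their common prefix. This gives $n+1$ families of the above kind. So $|\mathbb E[f\,\mathbf 1_{\mathcal H}]|\le(n+1)\eta$ for every halfspace $\mathcal H$. The same bound holds on $S+[-a,a]^d$, by conditioning on the offset in $[-a,a]^d$.

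On $B$ we have
$$[p\cdot x+b]_+=\int_0^{|p|+|b|}\mathbf 1\{p\cdot x+b>t\}\,dt.\tag{3}$$
Thus $|\mathbb E[fH]|\le(n+1)\eta\|H\|$, and $\mathbb E(H-f)^2\ge1-2(n+1)\eta\|H\|$. This is (1). ∎

### A.2 Functions of low rank

A kernel has *rank at most $r$* if it equals $\sum_{a\le r}u_a(x)v_a(x')$ for measurable $u_a,v_a$. If $P$ lies in a translation-invariant space of polynomials of dimension at most $r$, then $P(\alpha x+\alpha'x')$ has rank at most $r$ for all real $\alpha,\alpha'$.

From now on, $Z$ is a standard Gaussian vector in $\mathbb R^d$ with law $\gamma$. We set $h=\lceil\log d\rceil$ and $m=2^h$, so that $d\le m<2d$.

**Lemma 1 (Diagonal values).** *If $K$ has rank at most $r$, $X$ and $X'$ are i.i.d., and $t>0$, then*
$$\Pr\big(|K(X,X)|>rt\big)^2\le2r^2\Pr\big(|K(X,X')|>t\big).$$

*Proof.* Call the two probabilities $q$ and $p$, and assume $q>0$. Draw $X_0,\dots,X_r$ independently, each conditioned on $|K(X_a,X_a)|>rt$. The matrix $(K(X_a,X_b))$ is singular, so it is not strictly diagonally dominant. Hence some off-diagonal entry exceeds $t$ in modulus. A union bound gives $1\le r(r+1)p/q^2$. ∎

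**Lemma 2 (Large noise).** *Let $V$ be a translation-invariant space of complex polynomials on $\mathbb R^d$ of dimension at most $r$, and let $\rho,J>0$. There is a Borel set $A$ with $\Pr(Z\notin A)\le3r^3e^{-J/4}$ such that*
$$|P(\rho z/\sqrt J)|\le r^{h+1}\sup_{B_\rho}|P|\qquad\text{for all }P\in V,\ z\in A .$$

*Proof.* Put $\sigma=\rho/\sqrt J$. First fix $P\in V$ with $\sup_{B_\rho}|P|=1$, and let
$$q_j=\Pr\big(|P(2^{-j/2}\sigma Z)|>r^{h-j}\big),\qquad 0\le j\le h.$$
Lemma 1 for the kernel $P((x+x')/2)$ gives $q_j^2\le2r^2q_{j+1}$. Iterating, $q_0\le2r^2q_h^{1/m}$. Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$,
$$q_h\le\Pr(|Z|^2>mJ)\le2^{d/2}e^{-mJ/4}.$$
As $m\ge d$, we get $q_0\le3r^2e^{-J/4}$.

By Auerbach's lemma [14], $V$ with the supremum norm on $B_\rho$ has a basis of unit vectors whose coordinate functionals have norm one. Let $A$ be the set of $z$ for which all basis elements are at most $r^h$ in modulus at $\sigma z$. A union bound and an expansion in this basis finish the proof. ∎

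We recall the Segal–Bargmann transform [1]. Let $\zeta$ have density $\pi^{-d}e^{-|w|^2}$ on $\mathbb C^d$. The *Fock space* consists of the entire functions $u$ with $\|u\|^2=\mathbb E|u(\zeta)|^2<\infty$. The monomials $w^\beta/\sqrt{\beta!}$ form an orthonormal basis, and the exponentials $e^{a\cdot w}$, $a\in\mathbb C^d$, span a dense subspace. Here the dot product is bilinear. The map
$$\mathcal Bg(w)=\mathbb E\big[g(Z)e^{w\cdot Z-w\cdot w/2}\big]$$
is unitary from $L^2(\gamma)$ onto the Fock space. It commutes with orthogonal changes of variables and respects tensor products. For real $b,\xi$ and $w=b+i\xi$, shifting the Gaussian and applying Cauchy–Schwarz give
$$\mathcal Bg(b)=\mathbb E\,g(b+Z),\qquad |\mathcal Bg(w)|e^{-|w|^2/2}=e^{-|b|^2/2}\big|\mathbb E\,g(b+Z)e^{i\xi\cdot Z}\big|\le\|g\|_2.\tag{4}$$

**Lemma 3 (Correlation with a wave packet).** *Let $r\ge6d$ and $g\in L^2(\gamma)$. Suppose that $g((x+x')/\sqrt2)$ is within $r^{-h-1}\|g\|_2$, in $L^2(\gamma\otimes\gamma)$, of a kernel of rank at most $r$. Then for some $w\in\mathbb C^d$,*
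$$|\mathcal Bg(w)|e^{-|w|^2/2}\ge r^{-h-1}\|g\|_2 .$$

*Proof.* We need two facts about a Fock function $u$. The first is a case of the inequality in [5], and it holds in any dimension:
$$\mathbb E|u(\zeta/\sqrt j)|^{2j}\le\|u\|^{2j}\qquad(j=1,2,\dots).\tag{5}$$
To see it, take independent copies $\zeta_1,\dots,\zeta_j$ with average $\zeta_*$. The deviations $\zeta_i-\zeta_*$ are independent of $\zeta_*$, and their joint law is invariant under multiplication by a common phase. The mean value property gives $\mathbb E[\prod_iu(\zeta_i)\mid\zeta_*]=u(\zeta_*)^j$. Jensen's inequality then gives (5).

The second fact is a form of the formula from quantum optics for the purity after a balanced beam splitter. The singular values $s_i$ of the kernel $K_u(w,w')=u((w+w')/\sqrt2)$ satisfy
$$\sum_is_i^2=\|u\|^2,\qquad\sum_is_i^4=\mathbb E|u(\zeta/\sqrt2)|^4.\tag{6}$$
The first identity is immediate. The second is a case of
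$$\operatorname{tr}(K_{u_1}K_{u_2}^*K_{u_3}K_{u_4}^*)=\mathbb E\big[(u_1\overline{u_2}u_3\overline{u_4})(\zeta/\sqrt2)\big].$$
For $u_i=e^{a_i\cdot w}$, both sides equal $\exp\big((a_1+a_3)\cdot\overline{(a_2+a_4)}/2\big)$. Both sides are bounded by $\prod_i\|u_i\|$, the right one by Hölder's inequality and (5). So the identity extends by density.

Now normalize $\|g\|_2=1$, and put $u=\mathcal Bg$ and $\kappa=r^{-h-1}$. Applying the transform in dimension $2d$ to the hypothesis gives a Fock function $R(w,w')$ of rank at most $r$ with $\|R-K_u\|\le\kappa$. Define
$$a_j=\big(\mathbb E|u(\zeta/\sqrt j)|^{2j}\big)^{1/(2j)},\qquad\text{so that } a_1=1.$$
We claim that $a_{2j}\ge(2r)^{-1/4}a_j$ whenever $\kappa\le a_j/(3j)$.

Let $u_j(w)=u(w/\sqrt j)^j$. Its kernel is $K_{u_j}(w,w')=K_u(w/\sqrt j,w'/\sqrt j)^j$, which has norm $a_j^j$. The kernel $R_j(w,w')=R(w/\sqrt j,w'/\sqrt j)^j$ has rank at most $r^j$. Expand $R=K_u+(R-K_u)$ by the binomial theorem, and use Hölder's inequality together with (5) for $R-K_u$. This gives
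$$\|R_j-K_{u_j}\|\le(a_j+\kappa)^j-a_j^j\le(e^{1/3}-1)a_j^j\le\tfrac12a_j^j .$$
By the Eckart–Young theorem, the $r^j$ largest singular values of $K_{u_j}$ have squares summing to at least $\frac34a_j^{2j}$. By (6) and Cauchy–Schwarz,
$$a_{2j}^{4j}=\sum_is_i^4\ge\tfrac9{16}\,r^{-j}a_j^{4j},$$
which proves the claim.

Let $\alpha=(2r)^{-h/4}\ge r^{-h/2}$. Since $3m\le r$, we have $\kappa\le\alpha/(3m)$. So the claim applies successively to $j=1,2,4,\dots,m/2$, and $a_m\ge\alpha$.

Finally, let $\mu=\sup_w|u(w)|e^{-|w|^2/2}$. Then
$$\alpha^{2m}\le a_m^{2m}=(m/\pi)^d\int|u(w)|^{2m}e^{-m|w|^2}dw\le m^d\mu^{2m-2}.$$
Since $2m-2\ge m\ge d$, it follows that $\mu\ge\alpha^2/m>r^{-h-1}$. ∎

### A.3 Ridge functions

The next two lemmas let us replace a network locally by a polynomial, without any knowledge of its weights.

**Lemma 4 (Continuation).** *Let $E$ be a network with directions $\theta_1,\dots,\theta_N$, and let $D\ge1$ be an integer. If $|x|\le D$ and $|\theta_i\cdot x|\le1/2$ for all $i$, then $|E(x)|\le2^{768N^2D^3}\sup_B|E|$.*

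*Proof.* For $t\in[0,1]$, let $U_t$ be the ball with center $tx$ and radius $\rho_t=1-3t/4$. Put $\eta=1/(768ND^3)$. Since $U_0=B$ and $x\in U_1$, it suffices to show that $\sup_{U_{t+\eta}}|E|\le2^N\sup_{U_t}|E|$.

Take $p\in U_{t+\eta}\setminus U_t$, and write $p=tx+su$ with $|u|=1$ and $s>\rho_t\ge1/4$. Then
$$s=(p-(t+\eta)x)\cdot u+\eta\,x\cdot u\le\rho_t-\tfrac34\eta+\eta\,x\cdot u .$$
Hence $x\cdot u>3/4$ and $s^2\le\rho_t^2+3\eta D$.

The vector $v_i=u-(u\cdot\theta_i)\theta_i$ satisfies $v_i\cdot x>1/4$. So $w_i=v_i/|v_i|$ is orthogonal to $\theta_i$, and $w_i\cdot u=|v_i|\ge1/(4D)$. Let $\lambda=1/(16ND)$ and $p_I=p-\lambda\sum_{i\in I}w_i$ for $I\subseteq\{1,\dots,N\}$. If $I\neq\emptyset$, then
$$|p_I-tx|^2\le s^2-\frac{\lambda|I|}{8D}+\lambda^2|I|N\le s^2-\frac1{256ND^2}\le\rho_t^2,$$
so $p_I\in U_t$. A difference in direction $w_i$ annihilates the $i$th term of $E$. Therefore $\sum_I(-1)^{|I|}E(p_I)=0$, which gives the required bound on $E(p)$. ∎

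Let $\mathbb S$ be the unit sphere of $\mathbb R^{2d}$. For $u\in\mathbb S$, let $u'\in B$ consist of its first $d$ coordinates. The map $u\mapsto u'$ is onto $B$. For a continuous $\Phi$ on $\mathbb S$, define $\mathcal M_k\Phi(u)=\mathbb E\,\Phi(v)$, where $v\in\mathbb S$ has density proportional to $(1+u\cdot v)^k$.

**Lemma 5 (Spherical averaging).**

(a) *If $\Phi$ is a function of $\theta\cdot u$, then $\mathcal M_k\Phi$ is a polynomial in $\theta\cdot u$ of degree at most $k$.*

(b) $\mathbb E|u-v|\le2\sqrt{d/k}$.

(c) *Let $\Phi$ be $C^n$ near $\mathbb S$, and let $\lambda\ge1$. Suppose that on $\mathbb S$ all its derivatives of order $j\le n$ along unit vectors are at most $\lambda^j$ in modulus. Then $|(I-\mathcal M_k)^n\Phi|\le(\pi n\lambda\sqrt{d/k})^n$.*

*Proof.* (a) The function $\mathcal M_k\Phi$ is the restriction of a polynomial of degree at most $k$ that is invariant under the orthogonal maps fixing $\theta$. Such a polynomial is a polynomial in $\theta\cdot u$ and $|u|^2$.

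(b) The variable $|u-v|^2/4=(1-u\cdot v)/2$ has law $\mathrm{Beta}(d-\frac12,\,k+d-\frac12)$, whose mean is at most $d/k$.

(c) Let $\alpha$ be the angle between $u$ and $v$. By (b), $\mathbb E\alpha\le\pi\sqrt{d/k}$. Let $\Omega$ be an independent, uniformly random orthogonal conjugate of a fixed orthogonal matrix with square $-I$. Then $\Omega u$ is a uniform unit vector orthogonal to $u$, so $v$ has the law of $e^{\alpha\Omega}u$.

Take $n$ independent copies of $(\alpha,\Omega)$. Up to sign, $(I-\mathcal M_k)^n\Phi(u)$ is the expected integral over $\prod_j[0,\alpha_j]$ of
$$\partial_{t_1}\cdots\partial_{t_n}\,\Phi(e^{t_1\Omega_1}\cdots e^{t_n\Omega_n}u).$$
All partial derivatives of the inner map are unit vectors. The chain rule gives one term for each partition of $\{1,\dots,n\}$. There are at most $n^n$ terms, each of modulus at most $\lambda^n$. ∎

For $T(x)=\int e^{i\xi\cdot x}d\mu(\xi)$ with $\mu$ a finite complex measure, let $\|T\|_{\mathcal F}$ be the total variation of $\mu$. This norm is submultiplicative and does not increase under affine substitutions. The following conversion is standard [2, 13].

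**Lemma 6 (From Fourier norm to ReLUs).** *Let $\|T\|_{\mathcal F}\le\Lambda$ with $\Lambda\ge1$, and let $s,\varepsilon\in(0,1]$. There is a probability measure $\psi$ on $B_s$ such that $\operatorname{Re}(T*\psi)$ is within $\varepsilon$, on $B$, of a ReLU network of norm and width at most $(d\Lambda/s\varepsilon)^C$.*

*Proof.* Let $\psi$ be the law of the sum of two independent uniform points of $[-a,a]^d$, where $a=s/(2\sqrt d)$. Its Fourier transform is at most $\min(1,d/(a^2|\xi|^2))$ in modulus. So the Fourier measure $\mu'$ of $T*\psi$ satisfies $\int(1+|\xi|)^2d|\mu'|\le16d^2\Lambda/s^2$.

For $g(t)=\cos(\omega t+b)$ with $\omega\ge0$, and for $|t|\le1$,
$$g(t)=g(-1)+g'(-1)[t+1]_++\int_{-1}^1g''(t')[t-t']_+\,dt' .$$
This representation has norm at most $4(1+\omega)^2$. Hence on $B$, the function $\operatorname{Re}(T*\psi)$ is $\Lambda'\le64d^2\Lambda/s^2$ times the expectation of a random unit $\pm[w\cdot x+b]_+$ with $|w|+|b|=1$.

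These units are $1$-Lipschitz and bounded by $1$ on $B$. By Hoeffding's inequality on an $\varepsilon/(4\Lambda')$-net of $B$, some average of $O(1+d\Lambda'^2\varepsilon^{-2}\log(2+\Lambda'/\varepsilon))$ samples has the required accuracy. The resulting network has norm $\Lambda'$. ∎

### A.4 The main estimate

**Proposition 1.** *Let $S$ be compact with $S_\tau\subseteq B$, and let $F$ be a network of width $N$ with $|F|\le1$ on $S_\tau$. Let $0<s\le\tau/2$ and $0<\varepsilon\le1/2$. There are a probability measure $\varphi$ on $B_s$ and a function $T$ such that $|F*\varphi-T|\le\varepsilon$ on $S$ and*
$$\|T\|_{\mathcal F}\le(Nd/s\varepsilon)^{C\log^2d/\tau^2}.$$

*Proof.* Let $X=\lceil Nd/(s\varepsilon)\rceil$, so that $X\ge4Nd\ge8$. Set
$$n=X^6,\qquad k=X^{29},\qquad r=X^{30},\qquad J=200h\ln r,$$
$$\rho=\tau/2,\qquad\sigma=\rho/\sqrt J,\qquad M=2r^{h+1},\qquad\delta=r^{-21h}.$$
These choices satisfy $n\ge1536N^2d^3$, $\ 2^{-n/2}\le r^{-h-6}$ and $7r^3e^{-J/8}\le\delta$.

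Let $V$ be the complex span of the functions $(\theta_i\cdot x)^j$ with $i\le N$ and $0\le j\le k$. It is translation invariant and has dimension at most $r$.

**Step 1: local polynomials.** Let $\varphi$ be the $n$-fold convolution of the uniform distribution on $B_{s/n}$, and put $F_1=F*\varphi$. This is a $C^n$ network with the same directions as $F$. A unit directional derivative of the uniform distribution on $B_a$ has total variation at most $d/a$. So on $S_\rho$, the derivatives of $F_1$ of order $j\le n$ along unit vectors are at most $(nd/s)^j\le X^{7j}$ in modulus.

For $y\in S$, apply Lemma 5 to $\Phi(u)=F_1(y+\rho u')$. By (a), the function
$$\Phi-(I-\mathcal M_k)^n\Phi=\mathcal M_k\sum_{j<n}(I-\mathcal M_k)^j\Phi$$
equals $P_y(\rho u')$ for some $P_y\in V$, which depends continuously on $y$. Since $\pi nX^7\sqrt{d/k}\le1/2$, part (c) gives
$$|F_1(y+x)-P_y(x)|\le2^{-n}\qquad(x\in B_\rho).\tag{7}$$
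In particular, $|P_y|\le2$ on $B_\rho$.

Take the set from Lemma 2 for $V,\rho,J$. Let $A$ consist of its points $z$ with $|z|\le d\sqrt J$ and $|\theta_i\cdot z|\le\sqrt J/2$ for all $i$. Then
$$\Pr(Z\notin A)\le3r^3e^{-J/4}+2^{d/2}e^{-d^2J/4}+2Ne^{-J/8}\le\delta .$$
Apply Lemma 2 to $P_y$, and Lemma 4 with $D=d$ to the network $x\mapsto F_1(y+\rho x)-P_y(\rho x)$. For all $y\in S$ and $z\in A$, we obtain
$$|P_y(\sigma z)|\le M,\qquad|F_1(y+\sigma z)-P_y(\sigma z)|\le2^{-n/2}.\tag{8}$$

**Step 2: duality.** Suppose that no $T$ with $\|T\|_{\mathcal F}\le\Lambda$ is within $\varepsilon$ of $F_1$ on $S$. By the Hahn–Banach theorem, there is a complex measure $\nu$ on $S$ of total variation one with
$$\Big|\int F_1\,d\nu\Big|\ge\varepsilon+\Lambda\eta,\qquad\text{where }\ \eta=\sup_{\omega\in\mathbb R^d}\Big|\int e^{i\omega\cdot y}d\nu(y)\Big|.$$
Since $|F_1|\le1$ on $S$, we have $\Lambda\eta\le1$. It remains to bound $\eta$ from below.

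**Step 3: a wave packet.** Define
$$P=\int P_y\,d\nu(y)\in V,\qquad g(z)=P(\sigma z)\mathbf 1_A(z).$$
Then $|P|\le2$ on $B_\rho$ and $|g|\le M$. By (7), $|P(0)|\ge\varepsilon-2^{-n}\ge1/r$.

The kernel $P(\sigma(z-z')/\sqrt2)$ has constant diagonal $P(0)$. Lemma 1 with $t=1/(2r^2)$ shows that $|P(\sigma Z)|>1/(2r^2)$ with probability at least $1/(2r^2)$. As $\delta\le1/(4r^2)$,
$$\|g\|_2\ge1/(4r^3)\ge r^{-4}.$$

Next, let $A_0$ be the set from Lemma 2 for $V,\rho/2,J/2$. Its complement has probability at most $\delta$, and its noise scale is $\sigma/\sqrt2$. We have $|P(x+x')|\le2$ for $x,x'\in B_{\rho/2}$. Applying Lemma 2 in each variable in turn shows that the kernel
$$P(\sigma(z+z')/\sqrt2)\,\mathbf 1_{A_0}(z)\mathbf 1_{A_0}(z')$$
is bounded by $2r^{2h+2}$. It has rank at most $r$, and it equals $g((z+z')/\sqrt2)$ outside an event of probability at most $3\delta$. The $L^2$ distance between these two kernels is thus at most
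$$4r^{2h+2}\sqrt{3\delta}\le r^{-h-5}\le r^{-h-1}\|g\|_2 .$$
Lemma 3 gives $w=b+i\xi$ with $|\mathcal Bg(w)|e^{-|w|^2/2}\ge r^{-h-5}$.

Let $\tilde F$ be $F_1$ clipped to $[-2M,2M]$ on all of $\mathbb R^d$, and put $\tilde g(z)=\int\tilde F(y+\sigma z)\,d\nu(y)$. By (8),
$$\|g-\tilde g\|_2\le2^{-n/2}+2M\sqrt\delta\le\tfrac12r^{-h-5}.$$
Using (4) first for $g-\tilde g$ and then for $\tilde g$, we conclude that
$$\big|\mathbb E\,\tilde g(b+Z)e^{i\xi\cdot Z}\big|\ge r^{-h-6}.\tag{9}$$

**Step 4: a Fourier coefficient.** Let $g_0(z)=\tilde F(\sigma(b+z))e^{i\xi\cdot z}$, so that $|g_0|\le2M$. By (4), the expectation in (9) equals
$$\int e^{-i\xi\cdot y/\sigma}\,\mathcal Bg_0(y/\sigma)\,d\nu(y).$$
Expand $\mathcal Bg_0(w)=\sum_\beta c_\beta w^\beta/\sqrt{\beta!}$, where $\sum_\beta|c_\beta|^2\le4M^2$. Put $R=1/\sigma$ and $\ell=\lceil11R^2\rceil\ge44J$.

We have $|y/\sigma|\le R$ on $S$, and $R^{2j}/j!\le(e/11)^j\le4^{-j}$ for $j>\ell$. By Cauchy–Schwarz, the terms with $|\beta|>\ell$ contribute at most
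$$2M\Big(\sum_{j>\ell}R^{2j}/j!\Big)^{1/2}\le2M\,2^{-\ell}\le\tfrac12r^{-h-6}.$$

For the other terms we use Bernstein's inequality [3]: if an entire function of exponential type at most one is bounded by $\eta$ on $\mathbb R$, then so is its derivative. Since $\nu$ is supported in $B$, repeated use of this inequality in each coordinate of $\omega$ gives $|\int y^\beta e^{i\omega\cdot y}d\nu(y)|\le\eta$ for all $\beta$ and $\omega$. The terms with $|\beta|\le\ell$ therefore contribute at most
$$\eta\sum_{|\beta|\le\ell}\frac{|c_\beta|R^{|\beta|}}{\sqrt{\beta!}}\le2M\eta\Big(\sum_{j\le\ell}\frac{(dR^2)^j}{j!}\Big)^{1/2}\le2M\eta\,d^{\ell/2}e^{R^2/2}.$$
Comparing with (9),
$$\Lambda\le1/\eta\le4Mr^{h+6}d^{\ell/2}e^{R^2/2}.$$
Since $R^2=4J/\tau^2=O(\log d\,\log X/\tau^2)$, the right side is $X^{O(\log^2d/\tau^2)}$. For any larger $\Lambda$, the supposition in Step 2 fails. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

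*Proof of Theorem 2.* Let $s=\tau\varepsilon/(8L)$. Apply Proposition 1 to $F/2$ and the set $S_{\tau/2}$, with radius $\tau/2$ and accuracy $\varepsilon/16$. On $S_{\tau/2}$ we have $|F*\varphi-f|\le\varepsilon_0+Ls$. After doubling, we obtain $T$ with $|T-f|\le\varepsilon_0+\varepsilon/4$ on $S_{\tau/2}$.

Apply Lemma 6 with the same $s$ and accuracy $\varepsilon/2$. On $S$ we have $|T*\psi-f|\le\varepsilon_0+\varepsilon/2$, so the resulting ReLU network has the stated error, norm and width. ∎

*Proof of Corollary 1.* Let $F$ be the given network. Apply Proposition 1 to $F/\Gamma$ and $S_{\tau/2}$ with radius $\tau/2$, and then apply Lemma 6. In both, use $s=\tau/4$ and accuracy $1/(4\Gamma)$. At a point of $S^\pm$, the two convolutions only average values taken on $S^\pm_\tau$. We get a ReLU network $H$ with $\pm H\ge1/(2\Gamma)$ on $S^\pm$ and $\|H\|\le(Nd\Gamma/\tau)^{C\log^2d/\tau^2}$.

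The indicator of a halfspace is the average of its sign function and the constant classifier $1$. So by (3), on $B$ the function $H$ is an integral of $\pm1$-valued affine threshold classifiers against a positive measure of mass at most $\|H\|$, where negative coefficients are absorbed by flipping the classifier. Normalize this measure, as in [22]. A random classifier is then correct at each point of $S$ with probability at least $\frac12+1/(4\Gamma\|H\|)$. ∎

### A.6 Proof of Theorem 3

Let $F$ be the given network. Set
$$k=\lceil256dL^2/\varepsilon^2\rceil,\qquad r=N(k+1),\qquad\beta=1/\lceil16L/\varepsilon\rceil,\qquad\varepsilon'=\varepsilon^2/(10^4r^3).$$
Apply $\mathcal M_k$ to $u\mapsto F(u')$. By Lemma 5(a,b), the result is $2Q(u')$, where $Q$ is a sum of $N$ ridge polynomials of degree at most $k$, and
$$|Q|\le1,\qquad|2Q-f|\le\varepsilon_0+\varepsilon/8\qquad\text{on }B.$$
We will approximate $Q$ on $B_{1-\beta}$.

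**Step 1: splitting the argument in half.** The kernel $K(x,y)=Q((x+y)/2)$ on $B\times B$ has some rank $r_0\le r$, which we may assume is positive. Choose points $p_a,q_b\in B$, for $a,b\le r_0$, that maximize the modulus of the determinant of $G=(K(p_a,q_b))$. Then
$$K(x,y)=u(x)^\top G\,v(y),\qquad u(x)^\top=(K(x,q_b))_b\,G^{-1},\quad v(y)=G^{-1}(K(p_a,y))_a .$$
By Cramer's rule, the entries of $u$ and $v$ have modulus at most one.

Let $\kappa=\varepsilon/(32r)$, and let $G^\dagger$ be the pseudoinverse of $G$ after its singular values below $\kappa$ are set to zero. Then $\|G^\dagger\|_{\rm op}\le1/\kappa$ and $\|G-GG^\dagger G\|_{\rm op}\le\kappa$. Replacing $G$ by $GG^\dagger G$ and setting $y=x$ gives
$$\Big|Q(x)-\sum_{a,b}G^\dagger_{ba}\,Q\Big(\frac{x+q_b}2\Big)Q\Big(\frac{x+p_a}2\Big)\Big|\le\frac\varepsilon{32},\qquad\sum_{a,b}|G^\dagger_{ba}|\le\frac{32r^3}\varepsilon.\tag{10}$$

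**Step 2: covering by ellipsoids.** Fix $p\in B$, and write $p=|p|e$ with $|e|=1$. For $x\in B_{1-\beta}$, write $(x+p)/2=te+z$ with $z\perp e$. Then $|t|\le1-\beta/2$. By concavity of $1-t^2$,
$$1-t^2\ge\tfrac12\big(1-(x\cdot e)^2\big)\ge2|z|^2.\tag{11}$$

Divide $[-1+\beta/2,\,1-\beta/2]$ by nodes $t_j$ with spacing $\Delta=\beta/100$. Put $\lambda_j=1-t_j^2$, so that $\lambda_j\ge\beta/2=50\Delta$. Consider the ellipsoid
$$\mathcal E_j=\Big\{te+z:\ \frac{(t-t_j)^2}{(\lambda_j/10)^2}+\frac{|z|^2}{3\lambda_j/4}\le1\Big\}.$$
It lies in $B$, because on it $t^2+|z|^2\le t_j^2+0.21\lambda_j+0.75\lambda_j\le1$.

Now take a point that satisfies (11) and $|t-t_j|\le\Delta$. It has $|z|^2\le0.52\lambda_j$, so the quadratic form defining $\mathcal E_j$ is at most $0.04+0.70<(7/8)^2$ there. The point thus lies in the concentric copy of $\mathcal E_j$ scaled by $7/8$.

Map $\mathcal E_j$ affinely onto $B$. In the new coordinates, $Q$ is still a network of width $N$ and a polynomial of degree at most $k$, and it is bounded by one on $B$. By Kellogg's inequality [12], such a polynomial is $k^2$-Lipschitz on $B$. Apply Proposition 1 with $S=B_{7/8}$, $\tau=1/8$, $s=\varepsilon'/k^2$ and accuracy $\varepsilon'$. This gives a function $T_j$ within $2\varepsilon'$ of $Q$ on the scaled ellipsoid, with
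$$\|T_j\|_{\mathcal F}\le\Lambda=(NdL/\varepsilon)^{O(\log^2d)}.$$

The functions $[1-|t-t_j|/\Delta]_+$ form a partition of unity on the interval. Each has Fourier norm one, since it is a translate of the characteristic function of the Fejér density. Multiply them by the $T_j$ and sum. We obtain a function of Fourier norm at most $200\Lambda/\beta$ that is within $2\varepsilon'$ of $x\mapsto Q((x+p)/2)$ on $B_{1-\beta}$.

**Step 3: assembly.** Substitute these approximations into (10). Each product changes by at most $6\varepsilon'$, so the sum changes by at most $\varepsilon/32$. After doubling, we have a function $T$ with
$$|T-f|\le\varepsilon_0+\varepsilon/4\ \text{ on }B_{1-\beta},\qquad\|T\|_{\mathcal F}\le(NdL/\varepsilon)^{O(\log^2d)}.$$

Apply Lemma 6 with $s=\beta$ and accuracy $\varepsilon/2$ to get a ReLU network $H_0$, and let $H(x)=H_0((1-2\beta)x)$. For $x\in B$, the convolution evaluates $T$ only at points of $B_{1-\beta}$ within $3\beta$ of $x$. Hence
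$$|H(x)-f(x)|\le\varepsilon_0+\varepsilon/4+3L\beta+\varepsilon/2\le\varepsilon_0+\varepsilon,$$
and $H$ has norm and width at most $(NdL/\varepsilon)^{C\log^2d}$. ∎
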